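# The Limits of Two-Hop Similarities for Network Assisted Covariate Estimation: A Jump in the Optimal Rate at Degree $n^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The CN-VEC algorithm of Mao, Chakrabarti and Sarkar predicts node covariates by nearest neighbor regression, using a similarity computed from two-hop neighborhoods. Its guarantee needs the degree $d$ to exceed $n^{1/3}$. How well can any similarity of this kind do? We find the minimax mean squared error of all such nearest neighbor rules, up to logarithmic factors. We assume i.i.d. latent positions with a regular $q$-dimensional law, Lipschitz conditions on the regression function and on the logarithm of the link, and two-hop separation. We do not assume low rank.

With $m$ labeled nodes, the optimal error is $\tilde\Theta(\sqrt n/d^2+m^{-2/(q+2)})$ for $n^{1/4}\le d\le n^{1/3}/4$. For a large constant $C_0$ and $C_0n^{1/3}\le d\le n/C_0$, it is $\Theta(1/d+m^{-2/(q+2)})$, which is optimal even among estimators that use the whole network. The two rates do not meet. With linearly many labels and $q\le4$, a constant-factor increase in degree takes the error from about $n^{-1/6}$ to $n^{-1/3}$.

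## 1 Introduction

Suppose we want to guess a person's interests by finding similar people in a social network. To compare two people, we may look at their friends and at their friends' friend lists. How accurate can the guess be, if we use the best possible comparison?

Mao, Chakrabarti and Sarkar [13] proposed one comparison. Their algorithm, CN-VEC, compares two rows of the matrix of common neighbor counts. They prove that its statistic concentrates for degrees down to $n^{1/3}$, up to logarithmic factors, without a low-rank assumption. They do not give a rate for the estimated covariates or a lower bound. So it is unclear whether $n^{1/3}$ is a property of their formula or of two-hop information itself.

We study all *two-hop rules* at once. To predict the covariate of node $i$, such a rule scores each labeled node $j$ by an arbitrary function of the two-hop neighborhoods of $i$ and $j$. It then averages covariates, giving more weight to higher scores. Under the assumptions of Section 3, we show the following.

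- **Consistency does not need degree $n^{1/3}$.** A corrected version of CN-VEC is consistent once $d\gg n^{1/4}$ and $m\to\infty$. For $d\le\sqrt n$, the network contributes $O(\sqrt n/d^2)$ to its error.
- **Below $n^{1/3}/4$, this rate cannot be improved** except by logarithmic factors. The lower bound holds for every two-hop rule on a single low-rank model, even if that model is known to the rule.
- **Above $C_0n^{1/3}$, the contribution drops to $O(1/d)$.** A new two-hop similarity attains this rate, and no estimator does better.
- **Common neighbor counts miss the improvement.** For $n^{1/3}\ll d\ll n^{1/2}$, the new similarity detects latent distances that no function of the two rows of counts can detect.

The jump has a simple source. Take the neighbors of $i$ and $j$, and join two of them when they share another neighbor. This graph has about $d$ nodes and average degree about $d^3/n$. When $d^3/n$ is small, it breaks into small pieces, and each piece can be reflected in latent space independently of the others. The first-order effect of moving $j$ then cancels. When $d^3/n$ is large, the graph supplies a common coordinate system and the first-order effect becomes visible.

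Section 2 reviews earlier work, Section 3 states the results, and Section 4 concludes. Complete proofs are in the supplementary material.

## 2 Related work

**Node similarity measures:** The population distance behind CN-VEC is an $L^2$ version of the similarity distance of Lovász and Szegedy [12]. Distances estimated from shared neighbors appear in [20, 10], and the analysis in [10] needs degree above $\sqrt n$. Borgs, Chayes, Shah and Yu [2] reach much sparser finite-rank models by growing neighborhoods until they overlap. The scale $n^{1/4}$ is where this overlap begins at depth two. Our contribution is the optimal rate at that depth, and its discontinuity.

**Node regression and latent variable inference:** Gjorgjevski et al. [7] give rates for neighbor averaging and for kernel regression on estimated distances. With the whole network, spectral methods estimate low-rank latent positions to accuracy $\tilde O(d^{-1/2})$ [16], and they can test whether two positions are equal [3]. Wang et al. [19] fit a parametric model from one node's two-hop view.

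**Limits of local algorithms:** Lower bounds for local algorithms in block models typically concern tree-like neighborhoods [11]. Here the two neighborhoods can overlap in polynomially many nodes, and the ranking depends on all the neighborhoods together. We know of no earlier lower bound for the rules studied here.

**Techniques:** Our upper bound uses the Grothendieck inequality as Guédon and Vershynin did [9]. Deleting the diagonal of a Gram matrix is standard. The condition $d^3\asymp n$ is the bipartite block model threshold of Florescu and Perkins [5] for a $d\times n$ matrix. Our bound for a single pair is in the spirit of information percolation [1, 15]. For the ranking bound we borrow sunflower sparsification [4, 8] and the use of hypercontractivity against short messages [6].

## 3 Proposed Work

**Model.** The latent vectors $z_1,\dots,z_n$ are i.i.d. from a law $\mu$ on a subset $\mathcal Z$ of Euclidean space. Given these, edges are independent, and
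$$\mathrm P(\mathbf A_{uv}=1\mid z_1,\dots,z_n)=\rho f(z_u,z_v),\qquad X_u=g(z_u)+\epsilon_u .$$
Here $f$ is symmetric with values in $[0,1]$, and $\mathbf A$ has zero diagonal. The noise is i.i.d., independent of everything else, with mean zero and variance at most one. We observe $\mathbf A$ and the covariates on a fixed set $S$ of size $m\ge1$. The risk at a node $i\notin S$ is $\mathrm E(\hat X_i-g(z_i))^2$. We write
$$d=n\rho,\qquad \beta=d^2/n,\qquad \lambda=d^4/n .$$

Let $T$ be the integral operator of $f$ on $L^2(\mu)$. The two-hop distance is
$$\delta(z,z')=\|T(f(z,\cdot)-f(z',\cdot))\|_{L^2(\mu)} .$$
For an integer $q\ge1$ and a constant $L\ge1$, the class $\mathcal M(q,L)$ consists of the models that satisfy the following.

**Assumption 3.1.** The function $g$ is 1-Lipschitz and $|g|\le1$.

**Assumption 3.2.** $\delta(z,z')\ge\|z-z'\|/L$ for all $z,z'$.

**Assumption 3.3.** $|f(z,y)-f(z',y)|\le L\|z-z'\|\,(f(z,y)+f(z',y))$ for all $z,z',y$.

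**Assumption 3.4.** Every ball centered in $\mathcal Z$ with radius $r\le\operatorname{diam}\mathcal Z$ has measure between $r^q/L$ and $Lr^q$.

**Remark 3.1.** The first two assumptions are population forms of those in [13]. The last two are additional, and we use them to get rates. Assumption 3.3 is a Lipschitz condition on $\log f$ that also allows zeros. It holds for every Lipschitz link bounded away from zero. The assumptions imply $\operatorname{diam}\mathcal Z\le L$ and $\delta(z,z')\le2L\|z-z'\|$.

**Definition 3.1.** The *view* $V_i$ consists of row $i$ of $\mathbf A$ and the rows of all neighbors of $i$, with node names included. A *two-hop similarity* $\mathbf W_{ij}$ is any real function of $(V_i,V_j)$. The function may depend on $i,j,S,n$ and $\rho$.

A *two-hop rule* ranks $S$ by decreasing $\mathbf W_{ij}$, breaking ties by index, and returns $\hat X_i=\sum_{j\in S}\omega_jX_j$. The probability vector $\omega$ may be any function of the whole of $\mathbf A$ that is nonincreasing along the ranking.

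This covers the estimator in Eq. (3) of [13] for every nonnegative two-hop similarity and every $k$. Examples include CN-VEC, neighbor averaging, common neighbors, Jaccard and Adamic/Adar.

Let $\mathcal R_2$ be the minimax risk over $\mathcal M(q,L)$ among two-hop rules, and let $\mathcal R_{\rm all}$ be the minimax risk among all estimators. Positive constants $c,C,C_0$ depend only on $q$ and $L$, and $C_p$ may also depend on $p$. Throughout, $n$ is sufficiently large, $C_0\ge10$ is a sufficiently large constant, and $\log^2n\le d\le n/C_0$.

**Theorem 3.1.** Fix $q$, and let $L$ be sufficiently large in terms of $q$.

(a) If $d\le n^{1/3}/4$, then
$$c\left(\min\Big\{\frac{\sqrt n}{d^2\log^5n},\frac1{\log^{30}n}\Big\}+m^{-\frac2{q+2}}\right)\le\mathcal R_2\le C\left(\min\Big\{\frac{\sqrt n}{d^2},1\Big\}+m^{-\frac2{q+2}}\right).$$

(b) If $d\ge C_0n^{1/3}$, then
$$c\left(\frac1d+m^{-\frac2{q+2}}\right)\le\mathcal R_{\rm all}\le\mathcal R_2\le C\left(\frac1d+m^{-\frac2{q+2}}\right).$$

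**Remark 3.2.** Take $m=\Theta(n)$ and $q\le4$. Then $\mathcal R_2\ge cn^{-1/6}/\log^5n$ at $d=n^{1/3}/4$, while $\mathcal R_2\le Cn^{-1/3}$ at $d=C_0n^{1/3}$.

### 3.1 Model-Agnostic Algorithms

Fix $i\ne j$. Let $U$ be the set of other nodes adjacent to exactly one of them, and let $\bar U=[n]\setminus(U\cup\{i,j\})$. For $u,u'\in U$, define
$$b_u=\mathbf A_{iu}-\mathbf A_{ju},\qquad \mathbf B_{uu'}=1(u\ne u')\sum_{v\in\bar U}\mathbf A_{uv}\mathbf A_{u'v}.$$
Both are functions of $(V_i,V_j)$.

**Corrected counts:** Let $\mathbf C'_{iv}$ count the common neighbors of $i$ and $v$ that lie in $U$. Then
$$b^T\mathbf Bb=\sum_{v\in\bar U}\big[(\mathbf C'_{iv}-\mathbf C'_{jv})^2-\mathbf C'_{iv}-\mathbf C'_{jv}\big].$$
This is a close relative of the CN-VEC statistic that leaves out the common neighbors of $i$ and $j$.

**Denoising before counting:** The matrix $\mathbf B$ also records which neighbors each path passes through. We use this information to denoise $\mathbf B$ before looking at the signs $b$. Let $\|\mathbf M\|_G$ be the maximum of $\sum_{u,u'}\mathbf M_{uu'}\langle x_u,y_{u'}\rangle$ over unit vectors $x_u,y_{u'}$. Define
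$$\hat{\mathbf B}\in\arg\min\{\|\mathbf B-\mathbf M\|_G:\ \mathbf M\succeq0,\ \operatorname{tr}\mathbf M\le\beta|U|\}.\tag{1}$$
This is a semidefinite program. The minimizer is chosen as a function of $(U,\mathbf B)$ only.

> **Algorithm 1** Two-hop nearest neighbor regression
>
> **Input:** $\mathbf A$, $\rho$, the covariates on $S$, a node $i$, a number $k$, and an option (COUNT or DENOISE)
>
> 1. For each $j\in S$, form $b$ and $\mathbf B$. Set $\mathbf M=\mathbf B$ for COUNT and $\mathbf M=\hat{\mathbf B}$ for DENOISE.
> 2. Set $\hat\delta_{ij}=\min\{1,\sqrt{(b^T\mathbf Mb)_+/\lambda}\}$.
> 3. Return the average of $X_j$ over the $k$ nodes with the smallest $\hat\delta_{ij}$.

**Theorem 3.2.** Consider a model in $\mathcal M(q,L)$ and either of the following cases:

(a) COUNT, with $n^{1/4}\le d\le n^{1/2}$ and $\Delta=\lambda^{-1/4}$;

(b) DENOISE, with $d\ge C_0n^{1/3}$ and $\Delta=d^{-1/2}$.

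There are variables $\xi_{ij}\ge0$, with $\mathrm E[\xi_{ij}^p\mid z_i,z_j]\le C_p\Delta^p$ for all $p\ge1$, such that
$$\frac{\|z_i-z_j\|}{8L}-\xi_{ij}\le\hat\delta_{ij}\le5L\|z_i-z_j\|+\xi_{ij}.\tag{2}$$
With $h=\max\{\Delta,m^{-1/(q+2)}\}$ and $k=\lceil mh^q\rceil$, Algorithm 1 has risk at most $Ch^2$.

*Proof Sketch.* For COUNT, the statistic $b^T\mathbf Bb/\lambda$ has noise of order $\lambda^{-1/2}$, and the square root turns this into $\lambda^{-1/4}$. For DENOISE, the signs $b_u$ are conditionally independent of $\hat{\mathbf B}$, and their means are $O(\|z_i-z_j\|)$. So a small constant error in $\hat{\mathbf B}$ causes only a small *relative* error in the distance. The trace constraint keeps the noise from the signs at $d^{-1/2}$. See Section A. □

### 3.2 Lower Bounds

**The torus model:** Each node has a uniform sign $s$ and an independent uniform angle $t\in(\mathbb R/2\pi\mathbb Z)^q$. Its latent vector is $z=(s,\cos t_1,\sin t_1,\dots,\cos t_q,\sin t_q)$. We call the node a *user* if $s=1$ and an *item* otherwise. The link is
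$$f(z,z')=1(s\ne s')\,F(t-t'),\qquad F(t)=\frac12+\frac1{4q}\sum_{l=1}^q\cos t_l .$$
This is a generalized random dot product graph of rank $4q+2$. Section B checks Assumptions 3.2–3.4. We write $|t|$ for the sup-norm distance from $t$ to $0$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

We begin with a single pair of nodes.

**Theorem 3.3.** In the torus model, condition on $i$ and $j$ being users and on their angles. Compare the hypothesis $t_j=t_i$ with any fixed alternative having $|t_j-t_i|=h\le1$.

(a) If $d\le n^{1/3}/4$, the two laws of $(V_i,V_j)$ satisfy $H^2\le C\lambda h^4+2e^{-d/2}$.

(b) If $d\le n^{1/2}$, the two laws of rows $i$ and $j$ of $\mathbf C=\mathbf A^2$ satisfy $H^2\le C(\lambda h^4+d^2/n)$.

**Remark 3.3.** Suppose $n^{1/3}\ll d\ll n^{1/2}$, and take $d^{-1/2}\ll h\ll\lambda^{-1/4}$. By (2), DENOISE separates the hypotheses with vanishing error. By part (b), every function of the two rows of $\mathbf C$, including the CN-VEC statistic, is asymptotically powerless.

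Theorem 3.3 does not imply a lower bound for regression. A nearest neighbor rule needs only a few good nodes, so it can exploit events of probability $1/n$. Also, a node is selected according to its competitors' scores, and those competitors jointly see far more than any one pair does. The next theorem handles both issues.

**Theorem 3.4.** Let $d\le n^{1/3}/4$. In the torus model there is a function $g$, depending only on $n,d,q$ and satisfying Assumption 3.1, such that for every $S$ and every two-hop rule,
$$\mathrm E(\hat X_i-g(z_i))^2\ge c\min\Big\{\frac{\sqrt n}{d^2\log^5n},\frac1{\log^{30}n}\Big\}.$$
This holds even when the covariates are noiseless.

*Proof Sketch.* We show that the chance of $j$ being ranked first changes by at most a factor of three, plus a negligible term, as $t_j$ moves in a small window around $t_i$. Each competitor's score depends on only a bounded number of $j$'s edges. By the sunflower lemma, the score that $j$ must beat can be summarized in polylogarithmically many bits. By hypercontractivity, so short a summary cannot align the independently reflected pieces described in the introduction. Hence the winner is spread over the window, and a function $g$ that oscillates on a finer scale is estimated poorly. See Section C. □

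**Remark 3.4.** The model in Theorem 3.4 is fixed before the rule is chosen. So the similarity, $k$ and any bandwidth may be tuned using the true $\mu$, $f$ and $g$. The theorem does not cover weights that depend on the observed covariates, or similarities such as spectral embeddings that use the whole network.

## 4 Conclusion

Under Assumptions 3.1–3.4, degree $n^{1/3}$ is the point at which two-hop rules abruptly reach the best rate available to any estimator. Below it they remain consistent down to $d\gg n^{1/4}$, at a rate that we determine up to logarithmic factors.

Some questions remain. We locate the jump only up to a constant factor. For $d\le n^{1/4}$, our lower bound excludes polynomial rates but not very slow consistency. Finally, our bound for common neighbor counts above $n^{1/3}$ concerns the comparison of one pair, and we have not extended it to regression.

# Supplementary Material

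Sections A, B and C prove Theorems 3.2, 3.3 and 3.4. Section D combines them to prove Theorem 3.1.

## A Analysis of Algorithm 1 (Proof of Theorem 3.2)

We use two standard inequalities for independent variables $Z_u$ and $p\ge2$. The first holds in any Hilbert space, by symmetrization and the Kahane–Khintchine inequality. The second is Rosenthal's inequality for real variables.
$$\mathrm E\Big\|\sum(Z_u-\mathrm EZ_u)\Big\|^p\le C_p\,\mathrm E\Big(\sum\|Z_u\|^2\Big)^{p/2},\tag{3}$$
$$\mathrm E\Big|\sum(Z_u-\mathrm EZ_u)\Big|^p\le C_p\Big[\Big(\sum\mathrm EZ_u^2\Big)^{p/2}+\sum\mathrm E|Z_u|^p\Big].\tag{4}$$

### A.1 Accuracy of the distances

Condition on $z_i,z_j$. Put $r=\|z_i-z_j\|$ and $f_u=f(z_u,\cdot)$. Write $\xi=\mathcal O(a)$ if $\mathrm E|\xi|^p\le C_pa^p$ for all $p\ge1$.

Call an event *negligible* if its probability is at most $C_pd^{-p}$ for all $p$. On such an event we may set $\xi_{ij}=1$ in (2), because $0\le\hat\delta_{ij}\le1$, $r\le L$ and $\Delta\ge d^{-1/2}$. Since $r\le L$, clipping at 1 also preserves (2).

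The size of $U$ is dominated by $\mathrm{Bin}(n,2\rho)$. So we may assume $|U|\le4d$, and hence $|\bar U|\ge n/2$.

Let $\mathcal F$ be generated by $U$, $b$ and $(z_u)_{u\in U}$. Whatever its position, a node falls in $U$ with probability at most $2\rho$. So given $\mathcal F$, the positions in $\bar U$ are i.i.d. from a law $\mu'$ with $1/2\le d\mu'/d\mu\le2$. Define
$$\bar{\mathbf B}_{uu'}=|\bar U|\rho^2\langle f_u,f_{u'}\rangle_{L^2(\mu')}.$$
This matrix is feasible in (1). It equals $\mathrm E[\mathbf B\mid\mathcal F]$ off the diagonal, and $\operatorname{tr}\bar{\mathbf B}\le4d\beta=4\lambda/d$. Also define
$$\bar b_u=\mathrm E[b_u\mid z_u,\,u\in U]=\frac{f_i(z_u)-f_j(z_u)}{f_i(z_u)+f_j(z_u)-2\rho f_i(z_u)f_j(z_u)}.$$
Assumption 3.3 gives $|\bar b_u|\le Lr/(1-\rho)\le2Lr$.

**Lemma A.1.** For $x=b$ and for $x=\bar b$, there is $\xi=\mathcal O(d^{-1/2})$ with
$$\frac r{4L}-\xi\le\sqrt{x^T\bar{\mathbf B}x/\lambda}\le4Lr+\xi .$$

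*Proof.* Let $\psi=d^{-1}\sum_{u\in U}x_uf_u$. This is a sum of $n-2$ i.i.d. elements of $L^2(\mu)$, with mean $\frac{n-2}nT(f_i-f_j)$. The squared norms of its terms add up to at most $|U|/d^2$. By (3),
$$\|\psi\|_{L^2(\mu)}=\tfrac{n-2}n\,\delta(z_i,z_j)+\mathcal O(d^{-1/2}).$$
Next, $x^T\bar{\mathbf B}x/\lambda=(|\bar U|/n)\|\psi\|_{L^2(\mu')}^2$, which lies between $\frac14\|\psi\|^2_{L^2(\mu)}$ and $2\|\psi\|^2_{L^2(\mu)}$. Now use $r/L\le\delta(z_i,z_j)\le2Lr$. □

For sign vectors $x,y$, write $x^T\mathbf By=\sum_{v\in\bar U}Y_v(x,y)$, where
$$Y_v(x,y)=\sum_{u\ne u'}x_uy_{u'}\mathbf A_{uv}\mathbf A_{u'v}.$$
These terms are independent given $\mathcal F$. If $v$ has $N_v$ neighbors in $U$, then $|Y_v|\le\Gamma_v:=N_v(N_v-1)$.

The $a$-th factorial moment of $N_v$ is at most $(4\beta)^a$. For an integer $p\ge1$, the power $\Gamma_v^p$ is a linear combination of falling factorials of orders $2$ to $2p$. Therefore
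$$\mathrm E[\Gamma_v^p\mid\mathcal F]\le C_p(\beta^2+\beta^{2p}).\tag{5}$$

*Proof of (2) for COUNT.* Here $\beta\le1$ and $\lambda=n\beta^2\ge1$. By (4) and (5),
$$b^T\mathbf Bb=b^T\bar{\mathbf B}b-\operatorname{tr}\bar{\mathbf B}+\mathcal O(\sqrt\lambda).$$
Since $1/d\le\lambda^{-1/2}$, we get $b^T(\mathbf B-\bar{\mathbf B})b/\lambda=\mathcal O(\lambda^{-1/2})$. Apply Lemma A.1 and the inequality $|\sqrt{a_+}-\sqrt{a'}|\le\sqrt{|a-a'|}$ for $a'\ge0$. □

Let $\|\mathbf M\|_{\infty\to1}$ be the maximum of $x^T\mathbf My$ over sign vectors, and put $\eta=(n/d^3+\rho)^{1/2}$.

**Lemma A.2.** If $d\ge n^{1/3}$, then outside a negligible event, $\|\mathbf B-\bar{\mathbf B}\|_{\infty\to1}\le C_1\lambda\eta$ for an absolute constant $C_1$.

*Proof.* Condition on $\mathcal F$. Let $\Sigma=n(\beta^2+\beta^4)$, so that $d\Sigma=\lambda^2\eta^2$. By (5), $\sum_v\mathrm E\Gamma_v^2\le C_2\Sigma$ for an absolute constant $C_2$.

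By (4), (5) and Markov's inequality, the event $\sum_v\Gamma_v^2>2C_2\Sigma$ has probability at most $C_p\lambda^{-p/2}$ if $\beta\le1$, and at most $C_pn^{-p/2}$ if $\beta\ge1$. Since $\lambda\ge d$, this event is negligible.

Let $\sigma_v$ be independent uniform signs. For $a^2\ge8C_2\Sigma$, Chebyshev's inequality and symmetrization [18, Lemma 2.3.7] give
$$\mathrm P\Big(\max_{x,y}\Big|\sum_v(Y_v-\mathrm EY_v)\Big|>a\Big)\le4\,\mathrm P\Big(\max_{x,y}\Big|\sum_v\sigma_vY_v\Big|>\frac a4\Big).$$
On the event $\sum_v\Gamma_v^2\le2C_2\Sigma$, Hoeffding's inequality over the $\sigma_v$ bounds the last probability by $2\cdot4^{4d}\exp(-a^2/(64C_2\Sigma))$. This is at most $e^{-d}$ when $a$ is a large absolute multiple of $\sqrt{d\Sigma}$.

Finally, the diagonal of $\bar{\mathbf B}$ contributes at most $4\lambda/d\le4\lambda\eta$, because $\eta^2\ge2/d$. □

*Proof of (2) for DENOISE.* Grothendieck's inequality gives $\|\mathbf M\|_{\infty\to1}\le\|\mathbf M\|_G\le2\|\mathbf M\|_{\infty\to1}$. Since $\bar{\mathbf B}$ is feasible, on the event of Lemma A.2 we have
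$$\|\hat{\mathbf B}-\bar{\mathbf B}\|_{\infty\to1}\le2\|\mathbf B-\bar{\mathbf B}\|_G\le4C_1\lambda\eta .$$
Now $\eta^2\le2/C_0$. So for large $C_0$,
$$|\bar b^T(\hat{\mathbf B}-\bar{\mathbf B})\bar b|/\lambda\le(2Lr)^2\cdot4C_1\eta\le\Big(\frac r{8L}\Big)^2.\tag{6}$$

Given $U$, $\mathbf B$ and all latent positions, the $b_u$ are independent with means $\bar b_u$, and $\hat{\mathbf B}$ is fixed. Apply (3) to the vectors $b_u\hat{\mathbf B}^{1/2}\mathbf e_u$. Their squared norms add up to $\operatorname{tr}\hat{\mathbf B}\le4\lambda/d$, so
$$\Big|\sqrt{b^T\hat{\mathbf B}b/\lambda}-\sqrt{\bar b^T\hat{\mathbf B}\bar b/\lambda}\Big|\le\frac{\|\hat{\mathbf B}^{1/2}(b-\bar b)\|}{\sqrt\lambda}=\mathcal O(d^{-1/2}).$$
Combining this with (6) and Lemma A.1 for $\bar b$ proves (2). □

### A.2 Risk of the nearest neighbor estimator

Let $r_j=\|z_i-z_j\|$ and $e_j=\xi_{ij}1(\xi_{ij}>r_j/(16L))$. By (2),
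$$r_j\le16L(\hat\delta_{ij}+e_j),\qquad\hat\delta_{ij}\le6Lr_j+e_j .$$
The selected set minimizes $\sum\hat\delta_{ij}^2$ among sets of size $k$. Comparing it with the $k$ truly nearest nodes gives
$$\frac1k\sum_{j\text{ selected}}r_j^2\le C\Big(r_{(k)}^2+\frac1k\sum_{j\in S}e_j^2\Big),$$
where $r_{(k)}$ is the $k$-th smallest of the $r_j$.

By Assumption 3.4, $r_{(k)}^q/L$ is dominated by the $k$-th of $m$ uniform order statistics, whose second moment is at most $2k^2/m^2$. As $k\le2mh^q$, Jensen's inequality gives $\mathrm Er_{(k)}^2\le Ch^2$.

The moment bounds on $\xi_{ij}$ give
$$\mathrm E[e_j^2\mid z_i,z_j]\le C\Delta^2\min\{1,(\Delta/r_j)^{q+1}\}.$$
Summing over dyadic shells with Assumption 3.4 yields $\mathrm Ee_j^2\le C\Delta^{q+2}$.

Since $g$ is 1-Lipschitz, the expected squared bias is at most $C(h^2+m\Delta^{q+2}/k)\le Ch^2$. The noise contributes at most $1/k\le h^2$. □

## B Comparing one pair (Proof of Theorem 3.3)

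### B.1 The torus model satisfies the assumptions

The function $F$ is even, takes values in $[1/4,3/4]$, and satisfies $|F(t)-F(t')|\le|t-t'|/4$. For points with the same sign, $\frac2\pi|t-t'|\le\|z-z'\|\le\sqrt q\,|t-t'|$. For opposite signs, $2\le\|z-z'\|\le2\sqrt{q+1}$. Assumptions 3.3 and 3.4 follow for large $L$.

For points with the same sign, $f(z,\cdot)-f(z',\cdot)$ is a combination of first harmonics with norm $\|z-z'\|/(8q)$. The operator $T$ multiplies this norm by $1/(16q)$. So $\delta(z,z')=\|z-z'\|/(128q^2)$.

Also, $Tf(z,\cdot)$ is at least $1/32$ on points with the sign of $z$, and is zero elsewhere. So $\delta\ge1/32$ for opposite signs. This proves Assumption 3.2.

### B.2 Independent reflections

We generate the network in two stages. First, each user–item pair becomes a *candidate* independently with probability $\rho$. Then each candidate pair $(u,v)$ gets a *mark* $\mathbf A_{uv}\sim\mathrm{Bernoulli}(F(t_u-t_v))$. The candidate graph is independent of the angles.

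Let $R_v$ be the set of candidate neighbors of $v$. Fix users $i,j$ and put $R=R_i\cup R_j$. By the Chernoff bound, $\mathrm P(|R|>4d)\le e^{-d/2}$.

Consider two possible values of $t_j$, each within $h\le1$ of $t_i$. The model is invariant under a common translation of the angles. So we may take the two values to be $a$ and $-a$, with $|a|\le h$ and $|t_i|\le h$.

Let $G^*$ be the candidate graph between $R$ and the users other than $i,j$. A *cluster* is a component of $G^*$ that meets $R$. For a cluster $\kappa$, write its vector of angles as $x_\kappa\tilde t_\kappa$. Here $\tilde t_\kappa$ is a fixed representative of that vector up to negation, and $x_\kappa\in\{\pm1\}$.

Let $\mathcal G_0$ be generated by the user/item types, the whole candidate graph, the $\tilde t_\kappa$ and the marks of $G^*$. Its law does not depend on $t_j$. Because $F$ is even, *the $x_\kappa$ are independent uniform signs given $\mathcal G_0$.*

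Put $n^i_\kappa=|R_i\cap\kappa|$ and $n^j_\kappa=|R_j\cap\kappa|$. Given $\mathcal G_0$ and $x$, all marks at $i$ and $j$ are independent. Those between $i$ and $\kappa$ have a law $P_\kappa^{x_\kappa}$. When $t_j=\pm a$, those between $j$ and $\kappa$ have a law $Q_\kappa^{\pm x_\kappa}$.

Changing $x_\kappa$ moves each Bernoulli parameter by at most $h/2$ inside $[1/4,3/4]$. So each mark contributes at most $h^2$ to $H^2$, and at most $2h$ to the absolute log likelihood ratio. Hence
$$H^2(P_\kappa^+,P_\kappa^-)\le h^2n^i_\kappa,\qquad\Big|\frac{P_\kappa^+-P_\kappa^-}{P_\kappa^++P_\kappa^-}\Big|\le hn^i_\kappa\ \text{ pointwise}.\tag{7}$$
The same bounds hold for $Q_\kappa^\pm$ with $n_\kappa^j$.

**Lemma B.1.** Let $x$ be a uniform sign. Given $x$, draw $Y\sim P^x$ and $Y'\sim Q^{\sigma x}$ independently. The laws of $(Y,Y')$ for $\sigma=1$ and $\sigma=-1$ satisfy
$$H^2\le2H^2(P^+,P^-)\,H^2(Q^+,Q^-).$$

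*Proof.* Write $P^x=(1+x\phi)\bar P$ and $Q^x=(1+x\phi')\bar Q$. The joint law is $(1+\sigma\phi\phi')\,\bar P\otimes\bar Q$. Now use $u^2\le(\sqrt{1+u}-\sqrt{1-u})^2\le2u^2$ for $|u|\le1$. □

*Proof of Theorem 3.3(a).* The views are determined by $\mathcal G_0$ and the marks at $i$ and $j$. Squared Hellinger distance is subadditive over products. So given $\mathcal G_0$, Lemma B.1 and (7) bound it by $2h^4\sum_\kappa n^i_\kappa n^j_\kappa$.

This sum counts the pairs in $R_i\times R_j$ that are equal or are connected in $G^*$. Given $R_i,R_j$ with $|R|\le4d$, counting paths bounds its expectation by
$$|R_i\cap R_j|+\sum_{l\ge1}(4d)^{l+1}\beta^l\le|R_i\cap R_j|+32\lambda,$$
because $4d\beta\le1/16$. Finally, $\mathrm E|R_i\cap R_j|\le\beta\le\lambda$, and the event $|R|>4d$ contributes at most $2e^{-d/2}$. □

*Proof of Theorem 3.3(b).* After translation, $t_i=a$ and $t_j=\sigma a$ with $\sigma=\pm1$. The event $R_i\cap R_j\ne\emptyset$ contributes at most $2\beta$ to $H^2$. Outside it, reveal the following:

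- the types, the sets $R_i,R_j$, and the neighbor sets $\mathcal N_i,\mathcal N_j$;
- the angles $t_u$ for $u\in\mathcal N_i$, and $\sigma t_u$ for $u\in\mathcal N_j$;
- the angle of every other user $v$ up to negation, writing $t_v=x_v\tilde t_v$.

The law of these data does not depend on $\sigma$. They determine all entries of the two rows except the pairs $(\mathbf C_{iv},\mathbf C_{jv})$ for users $v\ne i,j$. Those pairs are conditionally independent, and each has the form in Lemma B.1.

Here $P^\pm$ is the law of a sum of independent Bernoulli variables with parameters $\rho F(t_u\mp\tilde t_v)$, for $u\in\mathcal N_i$. Both means are at least $\rho|\mathcal N_i|/4$. They differ by at most $\rho\max_l|\sum_{u\in\mathcal N_i}\sin t_{ul}|$, where $t_{ul}$ is coordinate $l$ of $t_u$.

By Le Cam's inequality, each law is within total variation $\rho^2|\mathcal N_i|$ of the Poisson law with the same mean. Recall that $H^2\le2\,\mathrm{TV}$, and that Poisson laws with means $\nu,\nu'$ have $H^2\le(\sqrt\nu-\sqrt{\nu'})^2$. Thus, uniformly in $v$,
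$$H^2(P^+,P^-)\le D_i:=C\rho^2|\mathcal N_i|+\frac{C\rho}{|\mathcal N_i|}\sum_{l=1}^q\Big(\sum_{u\in\mathcal N_i}\sin t_{ul}\Big)^2,$$
with $D_i=0$ if $\mathcal N_i$ is empty. Define $D_j$ in the same way.

Given $\mathcal N_i$, its angles are i.i.d. with density $2F(\cdot-a)$ relative to the uniform law. So $|\mathrm E\sin t_{ul}|\le h$, and
$$\mathrm E[D_i\mid R_i,R_j]\le C\rho\,\big(1+(\rho+h^2)|R_i|\big).$$
Given disjoint $R_i,R_j$, the variables $D_i,D_j$ are independent. The sizes $|R_i|,|R_j|$ are dominated by independent $\mathrm{Bin}(n,\rho)$ variables. Summing over $v$ and using $\beta\le1$,
$$H^2\le2\beta+Cn\rho^2(1+\beta+h^2d)^2\le C(\beta+\lambda h^4).\qquad\square$$

## C Lower bound for all two-hop rules (Proof of Theorem 3.4)

### C.1 Two lemmas

A *pattern* assigns values to at most $w$ coordinates of a binary vector $y$. Given a list of patterns with real scores, let $\tau(y)$ be the largest score of a pattern that $y$ matches. If there is none, let $\tau(y)=-\infty$.

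**Lemma C.1.** Every list of at most $2^wn$ patterns has a sublist of size $O_w(\log^wn)$ whose function $\tilde\tau$ satisfies $\mathrm P(\tilde\tau(y)\ne\tau(y))\le2^wn^{-4}$. The same sublist works for every product law of $y$ with parameters in $[1/4,3/4]$.

*Proof.* Among identical patterns, keep one with the highest score. The sunflower lemma [4] says that any family of more than $w!\,N^w$ distinct sets of size at most $w$ contains $N$ sets whose pairwise intersections all equal one core.

Let $K=\lceil5\cdot4^w\log n\rceil$ and $N=2^w(K+1)$. While more than $2^ww!\,N^w$ patterns remain, we can find $N$ of them whose supports form a sunflower. Some $K+1$ of these agree on the core. Delete the one with the lowest score.

This deletion changes the maximum only if $y$ matches the core and none of the other $K$ patterns. Their supports are disjoint outside the core, so this has probability at most $(1-4^{-w})^K\le n^{-5}$. Sum over the deletions. □

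**Lemma C.2.** Let $x_\kappa$ be finitely many independent signs with means $\theta_\kappa$. Let $\alpha$ take at most $e^D$ values and depend on $x$ in any way. Given $(x,\alpha)$, let the $y_\kappa$ be independent with laws $(1+x_\kappa\phi_\kappa)\bar Q_\kappa$. Here $\phi_\kappa$ has mean zero under $\bar Q_\kappa$, and $|\phi_\kappa|\le\varepsilon$. Suppose $p\ge2$ and
$$p\varepsilon^2\Big(D+p+\sum_\kappa\theta_\kappa^2\Big)\le\frac1{200}.$$
Let $\mathrm P^0$ be the product of the law of $\alpha$ and $\bar Q=\bigotimes_\kappa\bar Q_\kappa$. Then every event $E$ determined by $(\alpha,y)$ satisfies
$$|\mathrm P(E)-\mathrm P^0(E)|\le\tfrac12\mathrm P^0(E)+2e^{-p}.$$

*Proof.* Values of $\alpha$ with probability below $e^{-D-p}$ have total mass at most $e^{-p}$. Fix any other value, and let $\pi$ be the conditional density of $x$ relative to the uniform law. Then $\pi\le e^{D+p}\prod_\kappa(1+\theta_\kappa x_\kappa)$. So $\|\pi\|_2\le e^\Gamma$, where $\Gamma=D+p+\sum_\kappa\theta_\kappa^2$.

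In terms of the Fourier coefficients of $\pi$, the conditional density of $y$ relative to $\bar Q$ is
$$\Lambda(y)=\sum_I\hat\pi(I)\prod_{\kappa\in I}\phi_\kappa(y_\kappa).$$

Let $\mathsf N_\gamma$ be the noise operator, which multiplies $\hat\pi(I)$ by $\gamma^{|I|}$. The hypercontractive inequality [14, Chapters 9–10] states that $\|\mathsf N_\gamma\varphi\|_{p_2}\le\|\varphi\|_{p_1}$ whenever $1<p_1\le p_2$ and $\gamma^2\le(p_1-1)/(p_2-1)$.

Draw $y\sim\bar Q$, and then draw conditionally independent signs $x'_\kappa$ with means $\phi_\kappa(y_\kappa)/\varepsilon$. Unconditionally, $x'$ is uniform. By multilinearity, $\Lambda(y)=\mathrm E[\mathsf N_\varepsilon\pi(x')\mid y]$.

Put $u=(p-1)\varepsilon^2\le1$. Jensen's inequality and two uses of hypercontractivity give
$$\|\Lambda-1\|_{L^p(\bar Q)}^2\le\|\mathsf N_\varepsilon(\pi-1)\|_p^2\le\|\mathsf N_{\sqrt u}(\pi-1)\|_2^2=\|\mathsf N_{\sqrt u}\,\pi\|_2^2-1\le\|\pi\|_{1+u}^2-1 .$$
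By Jensen's inequality under the density $\pi$, we have $\mathrm E\pi^{1+u}\le(\mathrm E\pi^2)^u$. So the right side is at most $e^{4u\Gamma}-1\le e^{1/50}-1<(2e)^{-2}$. Therefore
$$\mathrm E_{\bar Q}\big[|\Lambda-1|\,1(|\Lambda-1|>\tfrac12)\big]\le2^{p-1}(2e)^{-p}\le e^{-p}.$$
Integrating $|\Lambda-1|$ over $E$ and averaging over $\alpha$ proves the claim. □

### C.2 The top-ranked node is spread out

Assume $d\le n^{1/3}/4$, and set
$$h_0=\min\{\lambda^{-1/4}\log^{-3/2}n,\ \log^{-14}n\}.$$
Fix a two-hop similarity and a set $S'\subseteq S$. Let $J$ be the highest-ranked user in $S'$, if there is one.

**Proposition C.3.** Let $j\in S'$. Condition on $i,j$ being users and on $t_i$, and let $\mathrm P_a$ be the law given also $t_j=a$. If $|a-t_i|\le h_0$ and $|a'-t_i|\le h_0$, then
$$\mathrm P_a(J=j)\le3\,\mathrm P_{a'}(J=j)+n^{-2}.$$

*Proof.* Use the construction of Section B.2 with $h=h_0$, so that $a'=-a$. There are finitely many networks. So we can subtract a tiny multiple of the index from each score, which removes ties without changing the ranking.

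**Step 1: the candidate graph.** With probability $1-O(n^{-3})$, we have $|R|\le4d$ and the following three properties.

*(i) Every user $v\ne j$ has $|R_j\cap R_v|\le11$.* This fails with probability at most $n\beta^{12}\le n^{-3}$.

*(ii) Every cluster has at most $10\log n$ items.* Explore a cluster one item at a time. For each item, reveal its new users and then their new items in $R$. The number of new items is dominated by a variable $\zeta$ that is a sum of $\mathrm{Bin}(n,\rho)$ independent $\mathrm{Bin}(|R|,\rho)$ variables. We have
$$\mathrm Ee^\zeta\le\exp\big(d(e^{4(e-1)\beta}-1)\big)\le e^{14d\beta}\le e^{1/2}.$$
So the cluster of a given item has more than $l$ items with probability at most $\mathrm P(\zeta_1+\dots+\zeta_l\ge l)\le e^{-l/2}$. Take a union bound over $R$.

*(iii) At most $C(\lambda+\log n)$ clusters meet both $R_i$ and $R_j$.* Such a cluster contains an item of $R_i\cap R_j$, or a user with two candidate neighbors in $R$. The first kind is bounded by (i). The number of such users is binomial with mean at most $8\lambda$, so the Chernoff bound applies.

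From now on, fix a candidate graph with these properties.

**Step 2: conditioning.** Let $\mathcal G$ consist of $\mathcal G_0$ and the marks at $i$. Let $y$ be the vector of marks at $j$. The *background* $\mathcal B$ consists of the types, the candidate graph, all angles except $t_j$, and all marks except $y$. It determines $\mathcal G$ and has the same law under $\mathrm P_a$ and $\mathrm P_{-a}$.

Condition on $\mathcal G$, keep only the clusters that meet $R_j$, and put $\varepsilon=10h_0\log n$. By Bayes' rule and (7), the $x_\kappa$ are independent with means $|\theta_\kappa|\le h_0n_\kappa^i$. Properties (ii) and (iii) give
$$\sum_\kappa\theta_\kappa^2\le C\varepsilon^2(\lambda+\log n).\tag{8}$$

Under $\mathrm P_{\pm a}$ and given $\mathcal B$, the blocks $y_\kappa$ are independent with laws $(1\pm x_\kappa\phi_\kappa)\bar Q_\kappa$. Here $\bar Q_\kappa=(Q_\kappa^++Q_\kappa^-)/2$, and $|\phi_\kappa|\le\varepsilon$ by (7). Both $\bar Q_\kappa$ and $\phi_\kappa$ are determined by $\mathcal G$.

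**Step 3: the score to beat.** Given $\mathcal G$, the score $\mathbf W_{ij}$ is a function $W(y)$ of $y$ alone. Given $\mathcal B$, the score of another user $v\in S'$ depends only on the coordinates of $y$ in $R_j\cap(R_i\cup R_v)$. By (i), there are at most 22 of them.

So the best competing score is the function $\tau(y)$ of a list of at most $2^{22}n$ patterns, with $w=22$. This list is determined by $\mathcal B$, and $\{J=j\}=\{W(y)>\tau(y)\}$. Lemma C.1 gives a sublist of $O(\log^{22}n)$ patterns. Replacing $\tau$ by $\tilde\tau$ changes the probability of the event by $O(n^{-4})$ under both laws.

**Step 4: rounding the scores.** The sets $\{y:W(y)>\gamma\}$, for $\gamma\in\mathbb R$, form a finite chain. Define the *level* of $\gamma$ as $\lfloor n^4\bar Q(W>\gamma)\rfloor$. For each level $l$ that occurs, let $E_l^-$ and $E_l^+$ be the smallest and largest sets of the chain at that level. These sets depend only on $\mathcal G$, and $\bar Q(E_l^+\setminus E_l^-)\le n^{-4}$.

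Let $\alpha$ be the sublist with each score replaced by its level. It is a function of $\mathcal B$ and takes at most $e^D$ values, where $D=O(\log^{23}n)$.

Let $E^\pm$ be the event that, for every pattern in $\alpha$ matched by $y$, we have $y\in E_l^\pm$ for that pattern's level $l$. These events are determined by $(\alpha,y)$. By a union bound over the patterns,
$$E^-\subseteq\{W(y)>\tilde\tau(y)\}\subseteq E^+,\qquad\mathrm P^0(E^+\setminus E^-)\le n^{-3}.$$

**Step 5: comparison.** Take $p=3\log n$. By (8) and the choice of $h_0$,
$$p\varepsilon^2\Big(D+p+\sum_\kappa\theta_\kappa^2\Big)\le C\big(h_0^2\log^{26}n+h_0^4(\lambda+\log n)\log^5n\big)\le\frac C{\log n}.$$
So Lemma C.2 applies to both $\mathrm P_a$ and $\mathrm P_{-a}$, with the same $\mathrm P^0$. Conditionally on $\mathcal G$,
$$\begin{aligned}\mathrm P_a(J=j)&\le\mathrm P_a(E^+)+O(n^{-3})\le\tfrac32\mathrm P^0(E^-)+O(n^{-3})\\&\le3\,\mathrm P_{-a}(E^-)+O(n^{-3})\le3\,\mathrm P_{-a}(J=j)+O(n^{-3}).\end{aligned}$$
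Average over $\mathcal G$ and add the failure probability from Step 1. □

### C.3 From the top-ranked node to the risk

*Proof of Theorem 3.4.* Condition on $i$ being a user, which has probability $1/2$. Let $M$ be the least power of two for which
$$h:=\frac{4\pi}M\le\frac{h_0}{400\log n}.$$
Let $\Xi$ be the set of users $j\in S$ with $|t_j-t_i|\le h$.

**Little weight falls on $\Xi$.** In Proposition C.3, integrate $a$ over the window of radius $h$, average $a'$ over the window of radius $h_0$, and sum over $j$. For every $S'\subseteq S$, this gives
$$\mathrm P(\text{the highest-ranked node of }S'\text{ lies in }\Xi)\le\mathrm P(J\in\Xi)\le3(h/h_0)^q+1/n.\tag{9}$$

For $1\le l\le\log_2n+1$, let $S_l$ be an independent random subset of $S$ that keeps each node with probability $2^{-l}$. A node of rank $r\in[2^{l-1},2^l)$ in $S$ is first in $S_l$ with probability
$$2^{-l}(1-2^{-l})^{r-1}\ge\frac1{8r}.$$
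Its weight is at most $1/r$, because $\omega$ is nonincreasing along the ranking. Applying (9) to each $S_l$,
$$\mathrm E\sum_{j\in\Xi}\omega_j\le8(\log_2n+1)\Big(\frac{3h}{h_0}+\frac1n\Big)\le\frac18 .$$
So with probability at least $1/2$, the weight on $\Xi$ is at most $1/4$.

**Choice of $g$.** The Rudin–Shapiro polynomial [17] has the form $\Pi(s)=\sum_{\nu=1}^M\pm e^{\mathrm i\nu s}$ and satisfies $|\Pi|\le\sqrt{2M}$. Bernstein's inequality for trigonometric polynomials gives $|\Pi'|\le M\sqrt{2M}$. Set $g=0$ on items. On users, set
$$g=\gamma M^{-1-q/2}\operatorname{Re}\prod_{l=1}^q\Pi(t_l),\qquad\gamma=\frac1{2q\,2^{q/2}} .$$
These bounds and the norm comparisons in Section B.1 give Assumption 3.1.

**The bias.** Condition on $\mathbf A$, the types and all the differences $t_j-t_i$. The weights are now fixed, while $t_i$ is still uniform by translation invariance. For $\nu\in\{1,\dots,M\}^q$, put
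$$\Phi(\nu)=\sum_{\text{users }j\in S}\omega_je^{\mathrm i\nu\cdot(t_j-t_i)} .$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$\mathrm E_{t_i}\Big(\sum_j\omega_jg(z_j)-g(z_i)\Big)^2=\frac{\gamma^2}{2M^{2+q}}\sum_\nu|\Phi(\nu)-1|^2\ge\frac{\gamma^2}{2M^2}\Big|1-M^{-q}\sum_\nu\Phi(\nu)\Big|^2 .$$

Summing the geometric series in the largest coordinate shows that $|M^{-q}\sum_\nu e^{\mathrm i\nu\cdot t}|\le\pi/(M|t|)$. This is at most $1/4$ when $|t|>h$. So whenever the weight on $\Xi$ is at most $1/4$, we have $|M^{-q}\sum_\nu\Phi(\nu)|\le1/2$.

The noise is centered and independent, so it can only add to the risk. The risk is therefore at least
$$\frac{\gamma^2}{32M^2}\ge\frac{c\,h_0^2}{\log^2n}=c\min\Big\{\frac{\sqrt n}{d^2\log^5n},\frac1{\log^{30}n}\Big\}.\qquad\square$$

## D Minimax rates (Proof of Theorem 3.1)

Algorithm 1 is a two-hop rule, so Theorem 3.2 gives the upper bounds for $d\ge n^{1/4}$. For smaller $d$, every two-hop rule has risk at most 5.

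Theorem 3.4 gives the first term of the lower bound in (a). It remains to prove $\mathcal R_{\rm all}\ge c/d$ and $\mathcal R_{\rm all}\ge cm^{-2/(q+2)}$. Both follow from standard testing arguments in the torus model.

**The term $1/d$.** Let $g$ be the cosine of the first angle coordinate. Reveal all types and all angles except that of $i$. Shifting the first coordinate of $i$ from $s$ to $s+a$ affects only row $i$ of $\mathbf A$, and the two laws have $H^2\le Cda^2$.

For $a=c/\sqrt d$ with $c$ small, their total variation distance is at most $1/2$. So the two conditional risks add up to at least $\frac14(\cos s-\cos(s+a))^2$. Averaging over the uniform angle of $i$ gives risk at least $c/d$.

**The term $m^{-2/(q+2)}$.** Take standard Gaussian noise and reveal all latent positions. Tile the user torus with equal cubes of side comparable to $h=m^{-1/(q+2)}$. On each cube, let $g$ equal $\pm c$ times the distance to the cube's boundary, with independent uniform signs. Let $g=0$ on items.

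For small $c$, Assumption 3.1 holds, and flipping one sign changes the law of the data by Kullback–Leibler divergence at most $Cc^2mh^{q+2}\le1/2$. By Assouad's lemma, each of the $\Theta(h^{-q})$ cubes contributes a constant multiple of $h^{q+2}$ to the average risk. The total is at least $ch^2$. □
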